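\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{standass}{Standing Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\supp}{supp}
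\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\id}{id}
\allowdisplaybreaks

\begin{document}

\title[Long-time cost of the Wiener chaos expansion]{The Lyapunov exponent determines the long-time cost\\ of the Wiener chaos expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the truncated Wiener chaos expansion of an ergodic stochastic partial differential equation must grow with the time horizon $T$. The chaos order needed for a small fixed mean-square error is $\exp(2\max(\lambda,0)T+o(T))$, where $\lambda$ is the top Lyapunov exponent. If $\lambda>0$ and the two-point motion is ergodic, we obtain an asymptotic formula for the truncation error, which has a sharp cutoff. For additive noise, under a nonlinearity condition, $\lambda>0$ forces the number of Wick polynomials to be doubly exponential in $T$, for every basis and every sparse index set. All three results apply to the Lorenz~96 model and to Galerkin truncations of the two-dimensional Navier--Stokes equations at small viscosity.
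\end{abstract}

\maketitle

\section{Introduction}

Let $H$ and $Z$ be separable Hilbert spaces and let $W$ be a $Q$-Brownian motion in $Z$. We study the approximation, at a large time $T$, of the stochastic partial differential equation
\begin{equation}
\tag{SPDE}\label{SPDE}
\begin{cases}
dX_t=\big(AX_t+F(X_t)\big)dt+B(X_t)\,dW_t, \qquad t\geq 0,\\
X_0\sim\nu.
\end{cases}
\end{equation}
Here $A$ generates a $C_0$-semigroup on $H$, and $X_0$ is independent of $W$. The two main choices for $\nu$ are a point mass and an invariant measure. The coefficients need not be globally Lipschitz, and $H$ may be finite dimensional. The hypotheses are stated in Section~\ref{SecSPDE}.

The Wiener chaos expansion \cite{wiener,cameron} writes $X_T=\sum_\alpha x_\alpha\xi_\alpha$, with Wick polynomials $\xi_\alpha$ of the noise and propagators $x_\alpha\in H$. Its truncations are used in filtering (see \cite{lmr}) and fluid mechanics (see \cite{hou}), and more recently in machine learning (see \cite{eigel,ns,shi}). Neufeld and Schmocker \cite{ns} represent the propagators by deterministic or random neural networks and prove a universal approximation theorem on a fixed time interval. For affine coefficients, they bound the error of truncating at order $K$ by a multiple of $(C\sqrt{T}e^{CT})^{K+1}/\sqrt{(K+1)!}$, which is small only for $K\gtrsim Te^{2CT}$. This leaves open which order a nonlinear equation needs, and whether exponential growth in $T$ really occurs.

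It has long been observed that chaos expansions deteriorate with time. This was first seen for models of turbulence (see \cite{orszag,crow}) and later in uncertainty quantification (see \cite{wan,hou,branicki}), and it motivates schemes that restart the expansion (see \cite{lmr,ozen,bal}). The evidence consists mainly of computations and solvable models. For linear stochastic heat and Schr\"odinger equations, the chaos spectrum at large times is studied in \cite{gu}. Worst-case lower bounds over all Lipschitz operators are proved in \cite{adcock}. We know of no earlier result that identifies the necessary order for a general nonlinear equation at large times.

In this paper, we show that the answer is given by the top Lyapunov exponent $\lambda$. The smallest order $K_\varepsilon(T)$ that achieves a small error $\varepsilon$ satisfies
\begin{equation*}
\lim_{T\to\infty}\frac1T\log K_\varepsilon(T)=2\max(\lambda,0)
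\end{equation*}
(Theorem~\ref{ThmOrder}). If $\lambda>0$ and pairs of solutions are ergodic, then the squared error at order $K$ is asymptotically $\sigma_*^2\,\PP[\|D_xX_T\|^2>K]$, in a sense made precise in Theorem~\ref{ThmProfile}. Here $\sigma_*^2$ is the part of the stationary variance that the noise does not determine. Accuracies above $\sigma_*$ are reached for all large times by a single finite family of networks (Theorem~\ref{ThmUAT}).

One may hope to compensate for a high order by a sparse index set or a well-chosen basis. For additive noise and $\lambda>0$, we rule this out under a nonlinearity condition. The number of Wick polynomials, and hence of networks, is $\exp(\exp(\Theta(T)))$ even for the best basis and the best index set (Theorem~\ref{ThmTerms}). Combined with the positivity of $\lambda$ proved in \cite{bbps,bp}, this gives unconditional results for the Lorenz~96 model and the Galerkin--Navier--Stokes equations.

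The proofs use the standard link between the chaos spectrum and sensitivity to perturbations of the noise (see \cite{bks,chatterjee}), together with tempered estimates from smooth ergodic theory (see \cite{ruelle,ly}). That a perturbation of size $\theta$ becomes visible after a time of order $|\log\theta|$ is also familiar from enhanced dissipation (see \cite{bbpsmix}). A large derivative alone gives no lower bound in $L^2$, since it may come from oscillations of small amplitude. We therefore prove that rotating the noise moves $X_T$ at nearly constant speed over a distance of order one. A covering argument then turns this into decorrelation. To count terms, we rotate only a sparse random set of coordinates. We show that the unstable direction detects this set in every basis, by means of the Brownian roughness of the adjoint flow found in \cite{mp}.

\subsection{Outline}
Section~\ref{SecSPDE} contains the setting. Section~\ref{SecUAT} treats universal approximation uniformly in time, and Section~\ref{SecAR} states the three main results. Section~\ref{SecEx} gives three examples. The proofs are collected in Section~\ref{SecProofs}.

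\subsection{Notation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $H$ or $\R^d$, and $\|\cdot\|$ for operator norms. For a random variable $Y$ we set $\|Y\|_2:=\E[|Y|^2]^{1/2}$. Moreover, $a^+:=\max(a,0)$, $Z_0:=Q^{1/2}Z$, and $\|\mu-\nu\|_{TV}:=\sup_E|\mu(E)-\nu(E)|$. For a path $w$, we denote by $w_{[n]}:=(w_{n+s}-w_n)_{s\in[0,1]}$ its increments on $[n,n+1]$. The horizon $T$ is an integer, and limits refer to $T\to\infty$ unless stated otherwise.

\section{Ergodic stochastic partial differential equations}
\label{SecSPDE}

\subsection{Solutions and the Lyapunov exponent}

We use \eqref{SPDE} only through its time-one solution map.

\begin{standass}
Equation \eqref{SPDE} is well posed, and there is a measurable map $\Phi$ such that its solutions satisfy $X_{n+1}=\Phi(X_n,W_{[n]})$ a.s. We denote by $X^x$ the solution started at $x\in H$ and by $P_n(x,\cdot)$ the law of $X^x_n$.
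\end{standass}

\begin{assumption}\label{AssErg}
The kernel $P_1$ has an ergodic invariant probability measure $\mu$ with finite second moment. Moreover, $\|\nu P_T-\mu\|_{TV}\to0$ and $(|X_T|^2)_{T\in\N}$ is uniformly integrable.
\end{assumption}

The second sentence is automatic for $\nu=\mu$. Let $(\bar X_n,\bar W_{[n]})_{n\in\ZZ}$ be the two-sided stationary solution with marginal $\mu$, together with its noise. This sequence is ergodic. Let $W'$ be a two-sided $Q$-Brownian motion that is independent of everything else, and define the rotated noise
\begin{equation*}
W^\theta:=\cos(\theta)W+\sin(\theta)W',\qquad\theta\in\R.
\end{equation*}

\begin{assumption}\label{AssSmooth}
The random field $(x,\theta)\mapsto\Phi(x,W^\theta_{[0]})$ has a modification $\Psi(x,\theta;W_{[0]},W'_{[0]})$ of class $C^2$ on $H\times\R$. With $\bar\Psi_n:=\Psi(\cdot,\cdot\,;\bar W_{[n]},W'_{[n]})$ and
\begin{gather*}
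L_n:=D_x\bar\Psi_n(\bar X_n,0),\qquad \zeta_n:=\partial_\theta\bar\Psi_n(\bar X_n,0),\\
M_n:=1+\sup_{|x-\bar X_n|\leq1,\ |\theta|\leq1}\big(\|D\bar\Psi_n(x,\theta)\|+\|D^2\bar\Psi_n(x,\theta)\|\big),
\end{gather*}
the following conditions hold:
\begin{enumerate}
\item $\E[\log M_0]<\infty$.
\item The operator $L_0$ is a.s.\ compact.
\item Given $(\bar X_0,\bar W_{[0]})$, the vector $\zeta_0$ is centered Gaussian with an injective covariance operator.
\end{enumerate}
\end{assumption}

The covariance in (iii) is the Malliavin covariance of the solution at time one. We need no bound on its inverse, so degenerate noise is allowed. Note that $L_n$ is a.s.\ a function of $(\bar X_n,\bar W_{[n]})$.

\begin{example}
Let $e^{tA}$ be compact for $t>0$, let $F:H\to H$ be $C^2$ with bounded first and second derivatives, and let $B:Z_0\to H$ be a constant Hilbert--Schmidt operator with dense range. Then Assumption~\ref{AssSmooth} holds. Indeed, the solution is a $C^2$ function, with bounded derivatives, of $x$ and the stochastic convolution. Condition (ii) follows from Duhamel's formula. If $\ell$ lies in the kernel of the Malliavin covariance, then $B^*$ annihilates the adjoint linearized flow with terminal value $\ell$, so that $B^*\ell=0$ and $\ell=0$.
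\end{example}

For $m\leq n$, let $L_{m,n}:=L_{n-1}\cdots L_m$, with $L_{n,n}:=\id$. Thus $L_{0,T}$ is the derivative of the stationary solution at time $T$ with respect to its initial value. By Kingman's theorem, the \emph{top Lyapunov exponent}
\begin{equation*}
\lambda:=\lim_{T\to\infty}\frac1T\log\|L_{0,T}\|\in[-\infty,\infty)
\end{equation*}
exists a.s.\ and is deterministic.

\subsection{Wiener chaos expansion}

Let $(g_j)_{j\in\N}$ be an orthonormal basis of $L^2([0,T];Z_0)$, and let $\xi_j$ be the Wiener integral of $g_j$. Let $h_n$ be the Hermite polynomials, normalized so that $\|h_n(\xi_1)\|_2=1$. For a finitely supported $\alpha\in\N_0^\N$, we set
\begin{equation*}
|\alpha|:=\sum_j\alpha_j,\qquad \xi_\alpha:=\prod_jh_{\alpha_j}(\xi_j),\qquad x_\alpha:=\E[X_T\xi_\alpha\,|\,X_0].
\end{equation*}
Then $X_T=\sum_\alpha x_\alpha\xi_\alpha$ in $L^2$ by \cite{cameron}. The projections $\Pi_kY:=\sum_{|\alpha|=k}\E[Y\xi_\alpha|X_0]\xi_\alpha$ do not depend on the basis. In \cite{ns}, the basis consists of products of a noise mode and a function of time. The index set $\cJ_{I,J,K}$ used there keeps $I$ modes, $J$ functions of time, and orders $|\alpha|\leq K$. It has $\binom{IJ+K}{K}$ elements.

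\begin{definition}
For real $K\geq0$ and $\varepsilon>0$, the \emph{truncation error} and the \emph{necessary order} are
\begin{equation*}
e(T,K):=\Big\|X_T-\sum_{k\leq K}\Pi_kX_T\Big\|_2,\qquad K_\varepsilon(T):=\min\{K\in\N: e(T,K)\leq\varepsilon\}.
\end{equation*}
The \emph{necessary number of terms} $N_\varepsilon(T)$ is the smallest $N\geq3$ for which there are an orthonormal basis $(g_j)$ and a set $\Lambda$ of at most $N$ indices with $\|X_T-\sum_{\alpha\in\Lambda}x_\alpha\xi_\alpha\|_2\leq\varepsilon$.
\end{definition}

\section{Universal approximation uniformly in time}
\label{SecUAT}

Let $\mathcal{NN}\subseteq H$ be any dense set of neural networks. For example, one may take single-hidden-layer networks with a non-polynomial activation function in the function spaces of \cite[Section~3]{ns}.

\begin{remark}\label{RemNN}
By orthogonality, replacing the propagators by other coefficients cannot decrease the error. This remains true if the coefficients depend on $X_0$ and on random weights that are independent of $(X_0,W)$. Hence all lower bounds below apply to deterministic and random networks of any size. Conversely, if $X_0$ is deterministic, then networks in $\mathcal{NN}$ come arbitrarily close to the error of any finite truncation.
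\end{remark}

The accuracy that can be maintained for all times is governed by
\begin{equation*}
\sigma_*:=\lim_{n\to\infty}\sigma_n,\qquad \sigma_n^2:=\frac12\iint\E\big[|X^x_n-X^y_n|^2\big]\,\mu(dx)\mu(dy).
\end{equation*}
The sequence $(\sigma_n)$ is non-increasing (see Section~\ref{SecProofUAT}). The condition $\sigma_*=0$ is a form of synchronization by noise (see \cite{fgs}).

\begin{theorem}[Universal approximation]\label{ThmUAT}
Let Assumption~\ref{AssErg} hold.
\begin{enumerate}
\item For every $\varepsilon>\sigma_*$ there exist $\tau,I,J,K\in\N$ and $(\varphi_\alpha)_{\alpha\in\cJ_{I,J,K}}\subseteq\mathcal{NN}$ such that
\begin{equation*}
\limsup_{T\to\infty}\Big\|X_T-\sum_{\alpha\in\cJ_{I,J,K}}\varphi_\alpha\,\xi^{(T)}_\alpha\Big\|_2<\varepsilon,
\end{equation*}
where $\xi^{(T)}_\alpha$ are the Wick polynomials of the increments of $W$ on $[T-\tau,T]$.
\item If $\|P_n(x,\cdot)-\mu\|_{TV}\to0$ for $\mu$-a.e.\ $x$, then $\liminf_Te(T,K)\geq\sigma_*$ for every $K$. Consequently, $\lim_{K\to\infty}\sup_Te(T,K)=\sigma_*$.
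\end{enumerate}
\end{theorem}

\section{Approximation rates at large terminal times}
\label{SecAR}

\subsection{The chaos order}

Our first main result identifies the growth rate of the necessary order. It is proved in Section~\ref{SecProofOrder}.

\begin{theorem}[Chaos order]\label{ThmOrder}
Let Assumptions~\ref{AssErg} and~\ref{AssSmooth} hold.
\begin{enumerate}
\item If $\beta>2\lambda^+$, then $e(T,e^{\beta T})\to0$.
\item If $\lambda>0$, there is $\varepsilon_0>0$ such that $\liminf_Te(T,e^{\beta T})\geq\varepsilon_0$ for all $\beta\in(0,2\lambda)$.
\end{enumerate}
In particular, $\frac1T\log K_\varepsilon(T)\to2\lambda^+$ for all sufficiently small $\varepsilon>0$.
\end{theorem}

Together with Theorem~\ref{ThmUAT}~(i), this shows that $\lambda>0$ implies $\sigma_*>0$.

\subsection{The truncation error}

To compute the error itself, we assume that the \emph{two-point motion} $(X^x,X^y)$, in which both solutions are driven by the same noise, forgets its starting point.

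\begin{assumption}\label{AssTwo}
There is a probability measure $\varrho$ on $H^2$ such that, for every bounded continuous $f$, we have $\E[f(X^x_n,X^y_n)]\to\int f\,d\varrho$ as $n\to\infty$, uniformly on compact subsets of $\{x\neq y\}$.
\end{assumption}

\begin{remark}\label{RemTwo}
Let Assumptions~\ref{AssErg} and~\ref{AssSmooth} hold and let $\lambda>0$. If the two-point motion preserves $\{x\neq y\}$ and is strong Feller and irreducible on this set, then Assumption~\ref{AssTwo} holds.
\end{remark}

This remark and the next theorem are proved in Section~\ref{SecProofProfile}.

\begin{theorem}[Error formula]\label{ThmProfile}
Let Assumptions~\ref{AssErg}, \ref{AssSmooth} and~\ref{AssTwo} hold and let $\lambda>0$. Then, for all sequences $K_T\to\infty$ and $R_T\to\infty$,
\begin{equation*}
\sigma_*^2\,\PP\big[\|L_{0,T}\|^2>R_TK_T\big]-o(1)\ \leq\ e(T,K_T)^2\ \leq\ \sigma_*^2\,\PP\big[\|L_{0,T}\|^2>K_T/R_T\big]+o(1).
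\end{equation*}
In particular, $e(T,e^{\beta T})\to\sigma_*$ for $0<\beta<2\lambda$.
\end{theorem}

The sequence $R_T$ may grow arbitrarily slowly. Under these hypotheses, $K_\varepsilon(T)$ is bounded for every $\varepsilon>\sigma_*$ and equals $e^{2\lambda T+o(T)}$ for every $\varepsilon<\sigma_*$.

\subsection{The number of terms}

A high order does not by itself require many terms, since $X_T$ could be an oscillating function of a few Wiener integrals. We now consider additive noise and exclude this by a nonlinearity condition.

\begin{assumption}\label{AssAdd}
Let $W$ be a standard Brownian motion in $\R^I$ and let $B\,dW=\sum_{i=1}^Ib_i\,dW^{(i)}$ with $b_1,\dots,b_I\in H$. Suppose the following:
\begin{enumerate}
\item The map $\Phi$ is $C^2$ on $H\times C([0,1];\R^I)$, and $\E[\log\widetilde M_0]<\infty$, where
\begin{equation*}
\widetilde M_n:=1+\sup\big\{\|D\Phi(x,w)\|+\|D^2\Phi(x,w)\|:\ |x-\bar X_n|\leq1,\ \|w-\bar W_{[n]}\|_\infty\leq1\big\}.
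\end{equation*}
\item For $\ell\in H$, let $\psi^\ell\in L^2([0,1];\R^I)$ represent the functional $g\mapsto\langle\ell,D_w\Phi(\bar X_0,\bar W_{[0]})\int_0^\cdot g\rangle$. Almost surely, for every $\ell\neq0$ there are $i\leq I$, a rational $s\in(0,1)$ and $a\in\R^I\setminus\{0\}$ such that $\psi^\ell_i$ is $C^1$ near $s$ and
\begin{equation}\label{EqRough}
\dot\psi^\ell_i(s+r)=\dot\psi^\ell_i(s)+a^\top(\bar W_{s+r}-\bar W_s)+O(r^{3/4}),\qquad r\downarrow0.
\end{equation}
\end{enumerate}
\end{assumption}

Formally, $a_j=-\langle\ell_s,D^2F(\bar X_s)(b_i,b_j)\rangle$, where $\ell_s$ is the adjoint linearized flow. For quadratic $F$, condition (ii) follows from a bracket condition (see Lemma~\ref{LemQuad}). The next theorem is proved in Section~\ref{SecProofTerms}.

\begin{theorem}[Number of terms]\label{ThmTerms}
Let Assumptions~\ref{AssErg}, \ref{AssSmooth} and~\ref{AssAdd} hold.
\begin{enumerate}
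\item For every $\varepsilon>0$, we have $\limsup_T\frac1T\log\log N_\varepsilon(T)\leq2\lambda^+$. This bound holds with the Haar basis and the index sets $\cJ_{I,J,K}$.
\item If $\lambda>0$, there are $\varepsilon_1,\kappa>0$ such that $N_{\varepsilon_1}(T)\geq\exp(e^{\kappa T})$ for all large $T$.
\end{enumerate}
\end{theorem}

Hence the cost is doubly exponential if and only if $\lambda>0$. The proof also shows that, in every basis, a fixed share of the variance of $X_T$ is carried by Wick polynomials in exponentially many distinct variables.

\section{Examples}
\label{SecEx}

The results of this section are proved in Section~\ref{SecProofEx}.

\subsection{An isotropic Ornstein--Uhlenbeck flow}

Let $H=\R^d$ and $a>0$, and consider
\begin{equation}\label{EqOU}
dX_t=-aX_t\,dt+B(X_t)\,dW_t,\qquad B(x)B(y)^*=e^{-|x-y|^2/2}\id.
\end{equation}
Here $Z_0$ is the $d$-fold product of the reproducing kernel Hilbert space of the Gaussian kernel, and $B(x)$ is evaluation at $x$. Flows of this kind are studied in \cite{bargen}. Every solution of \eqref{EqOU} has the law of an Ornstein--Uhlenbeck process. Nevertheless, its chaos expansion can be very far from a Gaussian one.

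\begin{corollary}\label{CorOU}
Equation \eqref{EqOU} has $\lambda=d/2-1-a$. If $\lambda>0$, then for every deterministic initial value and every $z\in\R$,
\begin{equation*}
e\big(T,e^{2\lambda T+2z\sqrt T}\big)^2\to\frac{\sigma_*^2}{\sqrt{2\pi}}\int_z^\infty e^{-s^2/2}ds,\qquad
\sigma_*^2=\frac{\int_0^\infty y^{d/2}e^y(e^y-1)^{-1-a}dy}{\int_0^\infty y^{d/2-1}e^y(e^y-1)^{-1-a}dy}.
\end{equation*}
\end{corollary}

\subsection{Lorenz 96 and Galerkin--Navier--Stokes equations}

Next, we consider
\begin{equation}\label{EqQuad}
dX_t=\big(AX_t+\cB(X_t,X_t)\big)dt+\sum_{i=1}^Ib_i\,dW^{(i)}_t,
\end{equation}
where $A$ is negative definite and $\cB$ is symmetric and bilinear with $\langle\cB(x,x),x\rangle=0$. We define $\cV_0:=\linspan\{b_1,\dots,b_I\}$ and $\cV_{n+1}:=\linspan\cB(\cV_n,\cV_0)$.

\begin{lemma}\label{LemQuad}
Let $H=\R^d$, or let \eqref{EqQuad} be the Navier--Stokes equations on the two-dimensional torus with trigonometric polynomials $b_i$. If Assumption~\ref{AssErg} holds and $\bigcup_{n\geq1}\cV_n$ spans a dense subspace of $H$, then Assumptions~\ref{AssSmooth} and~\ref{AssAdd} hold.
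\end{lemma}

Now take the Lorenz~96 model in dimension $d\geq7$, or the Galerkin truncation of the two-dimensional Navier--Stokes equations with frequency cutoff at least $392$. Scale the damping by $\epsilon$ and the noise by $\sqrt\epsilon$, and force every coordinate by an independent Brownian motion. We use two known facts. First, $\lambda>0$ for all small $\epsilon>0$ (see \cite[Theorem~1.1]{bbps} and \cite[Theorem~1.1]{bp}). Second, the matrices $\cB(b_i,\cdot)$ generate the Lie algebra $\mathfrak{sl}_d(\R)$ (see \cite[Section~4]{bbps} and \cite[Theorem~2.13]{bp}).

\begin{corollary}\label{CorGalerkin}
For these two models, all small $\epsilon>0$ and every deterministic initial value, we have $\sigma_*>0$ and $K_\varepsilon(T)=e^{2\lambda T+o(T)}$ for all $\varepsilon<\sigma_*$. Moreover, $\log\log N_\varepsilon(T)=\Theta(T)$ for all small $\varepsilon>0$.
\end{corollary}

\subsection{Two-dimensional Navier--Stokes equations}

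Finally, let $H$ be the space of mean-zero, divergence-free $L^2$ vector fields on $\R^2/(2\pi\ZZ)^2$. We force only the sine and cosine modes with wave vectors $(1,0)$ and $(1,1)$. For every positive viscosity there is a unique invariant measure $\mu$, which is mixing and has finite second moment (see \cite{hm06,hm08}).

\begin{corollary}\label{CorNS}
For $\nu=\mu$ and all small $\varepsilon>0$, we have $\frac1T\log K_\varepsilon(T)\to2\lambda^+$. Moreover, $\log\log N_\varepsilon(T)=\Theta(T)$ if and only if $\lambda>0$.
\end{corollary}

\subsection{Conclusion}

In the chaotic examples, an expansion of order $K$ is accurate up to time $(1+o(1))\log(K)/(2\lambda)$. For the chaotic additive-noise examples, $N$ networks reach only a time of order $\log\log N$. These bounds concern a single expansion in the noise, and do not apply to schemes that restart from the current state. We do not determine the optimal constant $\kappa$ in Theorem~\ref{ThmTerms}, nor the sign of $\lambda$ in Corollary~\ref{CorNS}.

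\section{Proofs}
\label{SecProofs}

\subsection{Proof of Theorem~\ref{ThmUAT}}
\label{SecProofUAT}

Let $m_n:=\int X^x_n\,\mu(dx)$, which is a function of the noise on $[0,n]$. Let $m_n^{(T)}$ be the same function of the increments on $[T-n,T]$. For $\nu=\mu$, we have $m_n=\E[X_n|W]$ and $\sigma_n=\|X_n-m_n\|_2$. Hence $\sigma_{n+1}\leq\|X_{n+1}-m_n^{(n+1)}\|_2=\sigma_n$.

\begin{proof}[Proof of Theorem~\ref{ThmUAT}]
For (i), choose $\tau$ with $\sigma_\tau<\varepsilon$. The law of $X_{T-\tau}$ tends to $\mu$ in total variation, so uniform integrability gives $\|X_T-m^{(T)}_\tau\|_2\to\sigma_\tau$. By the Cameron--Martin theorem and the density of $\mathcal{NN}$, some sum $\sum_{\alpha\in\cJ_{I,J,K}}\varphi_\alpha\xi_\alpha$ is at distance less than $\varepsilon-\sigma_\tau$ from $m_\tau$. This proves (i).

For (ii), let $K\in\N$ and first let $\nu=\mu$. Put $E_*:=\E[\,\cdot\,|W]$ and $Y:=X_T-E_*X_T$. Since $E_*$ commutes with every $\Pi_k$,
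\begin{equation*}
e(T,K)^2\geq\sum_{k>K}\|\Pi_kY\|_2^2=\sigma_T^2-\sum_{k\leq K}\|\Pi_kY\|_2^2.
\end{equation*}
Let $n:=\lfloor T/(K+1)\rfloor$. For $j=0,\dots,K$, let $E_j$ be the conditional expectation that integrates out the increments on $[jn,(j+1)n]$. In a basis adapted to these intervals, each Wick polynomial of order at most $K$ is fixed by some $E_j$. Therefore $\sum_{k\leq K}\|\Pi_kY\|_2^2\leq\sum_j\|E_jY\|_2^2$.

Write $X_T=f(X_{(j+1)n})$, where the random map $f$ depends on the later increments. Then $E_jX_T=\int f\,dP_n(X_{jn},\cdot)$, while $\int f\,d\mu$ is fixed by $E_*$. Truncating $f$ at level $R$, we obtain
\begin{equation*}
\|E_jY\|_2\leq\Big\|E_jX_T-\int f\,d\mu\Big\|_2\leq2R\Big(\int\|P_n(x,\cdot)-\mu\|_{TV}^2\,\mu(dx)\Big)^{\frac12}+2\Big(\int_{|x|>R}|x|^2\mu(dx)\Big)^{\frac12}.
\end{equation*}
Letting $T\to\infty$ and then $R\to\infty$ gives $\liminf_Te(T,K)\geq\sigma_*$.

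For general $\nu$, let $e_x$ be the truncation error for the initial value $x$. Conditioning on $X_0$ and the noise up to time $t$ gives $e(T,K)^2\geq\int e_x(T-t,K)^2\,\nu P_t(dx)$. The functions $x\mapsto e_x(n,K)^2\leq\E[|X^x_n|^2]$ are uniformly integrable under $\mu$. Hence the last integral is at least $\int e_x(T-t,K)^2\mu(dx)-o(1)$ as $t\to\infty$, uniformly in $T$. This proves the first claim of (ii). The second follows from it and (i), since $e(T,K)\to0$ as $K\to\infty$ for each fixed $T$.
\end{proof}

\subsection{Auxiliary results for Section~\ref{SecAR}}

From now until Section~\ref{SecProofEx}, Assumptions~\ref{AssErg} and~\ref{AssSmooth} are in force.

\subsubsection{Rotations of the noise}

Set $X^\theta_0:=X_0$ and $X^\theta_{n+1}:=\Psi(X^\theta_n,\theta;W_{[n]},W'_{[n]})$. For each $\theta$, this is a.s.\ the solution driven by $W^\theta$. The curve $\theta\mapsto X^\theta_n$ is $C^2$, and it is stationary in $\theta$ because $(W^\theta)_{\theta\in\R}$ is. We define
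\begin{equation*}
v_n:=\partial_\theta X^\theta_n\big|_{\theta=0},\qquad \cD_T(\vartheta):=\frac1{2\vartheta}\int_0^\vartheta\|X^\theta_T-X_T\|_2^2\,d\theta.
\end{equation*}

\begin{lemma}\label{LemMehler}
For $\vartheta\in(0,1]$ and $K>0$,
\begin{equation*}
\Big(1-\frac2{\vartheta\sqrt K}\Big)e(T,K)^2\leq\cD_T(\vartheta)\leq e(T,K)^2+K\vartheta^2\|X_T\|_2^2.
\end{equation*}
\end{lemma}
\begin{proof}
Mehler's formula gives $\frac12\|X^\theta_T-X_T\|_2^2=\sum_k(1-\cos^k\theta)\|\Pi_kX_T\|_2^2$. For $\theta\in[0,1]$, we have $1-e^{-k\theta^2/2}\leq1-\cos^k\theta\leq\min(1,k\theta^2)$. It remains to note that $\int_0^\infty e^{-k\theta^2/2}d\theta\leq2/\sqrt k$.
\end{proof}

The next lemma says that a fast stationary curve with bounded distortion rarely comes back to its starting point.

\begin{lemma}\label{LemCover}
Let $(Y^\theta)_{\theta\in\R}$ be a stationary $C^1$ curve in $H$, with speed $V$ at $\theta=0$. Let $c\in(0,1]$ and $\vartheta,\delta>0$. Let $G$ be the event that $V\geq1/\vartheta$ and that $|Y^\theta-Y^0|\geq|\theta|V/4$ whenever $|\theta|V\leq c$. Then
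\begin{equation*}
\frac1\vartheta\int_0^\vartheta\PP\big[G,\ |Y^\theta-Y^0|\leq\delta\big]d\theta\leq\frac{48\delta}c.
\end{equation*}
\end{lemma}
\begin{proof}
Let $G_\theta$ and $V_\theta$ denote $G$ and $V$ for the shifted curve $Y^{\theta+\cdot}$. By stationarity, the integral is the expected Lebesgue measure of
\begin{equation*}
\Theta:=\{\theta\in[-\vartheta,0]:\ G_\theta\text{ holds and }|Y^\theta-Y^0|\leq\delta\}.
\end{equation*}
For $\theta\in\Theta$, let $I_\theta$ be the open interval with center $\theta$ and radius $c/V_\theta\leq\vartheta$. Every $\theta'\in\Theta\cap I_\theta$ satisfies $|\theta'-\theta|V_\theta/4\leq|Y^{\theta'}-Y^\theta|\leq2\delta$. Hence $\Theta$ occupies at most the fraction $8\delta/c$ of $I_\theta$. Any compact subset of $\Theta$ is covered by finitely many of these intervals in such a way that no point lies in more than two. They are contained in $[-2\vartheta,\vartheta]$, so their total length is at most $6\vartheta$. Thus $\Theta$ has measure at most $48\delta\vartheta/c$.
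\end{proof}

\subsubsection{The linearized equation}

The following estimates are standard consequences of the multiplicative ergodic theorem.

\begin{lemma}\label{LemOsel}
For every $\eta>0$ there is a stationary sequence $(C_N)_{N\in\ZZ}$ in $[1,\infty)$ such that, with $C_{N,m}:=C_Ne^{\eta|N-m|}$, a.s.\ for all $N$ and all $m\leq n$,
\begin{equation*}
M_m\leq C_{N,m},\qquad\|L_{m,n}\|\leq C_{N,m}e^{(\lambda^++\eta)(n-m)}.
\end{equation*}
If $\lambda>0$, there are also a number $\lambda'\in[3\lambda/4,\lambda)$ and stationary projections $\pi_n$ of $H$ onto finite dimensional spaces $U_n\neq\{0\}$, all independent of $\eta$, with the following properties. The $\pi_n$ are functions of $(\bar X,\bar W)$, they satisfy $L_n\pi_n=\pi_{n+1}L_n$, and $L_n:U_n\to U_{n+1}$ is bijective. Moreover, $C_N$ can be chosen such that
\begin{gather*}
\|\pi_m\|+1\leq C_{N,m},\qquad\|L_{m,n}|_{\ker\pi_m}\|\leq C_{N,m}e^{\lambda'(n-m)},\\
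\|(L_{m,n}|_{U_m})^{-1}\|\leq C_{N,m}e^{-(\lambda-\eta)(n-m)}.
\end{gather*}
\end{lemma}
\begin{proof}
Let $(a_{m,n})$ be stationary and subadditive, with $a_{m,m}=0$, $\E[a_{0,1}^+]<\infty$ and $\lim_na_{0,n}/n<b$. Then $r_m:=\sup_{n\geq m}(a_{m,n}-b(n-m))$ is finite, and $r_m-r_{m+1}\leq(a_{m,m+1}-b)^+$. By Birkhoff's theorem, $r_m/|m|$ has an a.s.\ limit as $m\to\pm\infty$, and this limit is $0$ by stationarity. Hence $\sup_m(r_m-\eta|N-m|)$ is finite and stationary in $N$. Taking $a_{m,n}=\log\|L_{m,n}\|$ gives the bound on $L_{m,n}$. The bound on $M_m$ follows from $\log(M_m)/|m|\to0$.

Now let $\lambda>0$. The cocycle $(L_n)$ is compact and log-integrable, and its base is invertible and ergodic. By \cite[Theorems~2.8 and~2.10]{gtq}, there are equivariant projections $\pi_n$ of finite rank $k\geq1$ with $\log\|\pi_n\|/|n|\to0$, such that all non-zero vectors in $U_0$ grow at the exponential rate $\lambda$, and all vectors in $\ker\pi_0$ grow at a rate of at most some $\lambda_2<\lambda$. By uniform boundedness, $\|L_{0,n}|_{\ker\pi_0}\|$ also grows at a rate of at most $\lambda_2$. We choose $\lambda'>\lambda_2$.

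By the finite dimensional Oseledets theorem, $\frac1n\log|\det(L_{0,n}|_{U_0})|\to k\lambda$. In particular, $\log|\det(L_0|_{U_0})|$ is integrable. An invertible map $L$ between $k$-dimensional spaces satisfies $\|L^{-1}\|\leq\|L\|^{k-1}/|\det L|$. Hence $\log\|(L_{m,n}|_{U_m})^{-1}\|$ has an integrable positive part and a growth rate of at most $-\lambda$. The first paragraph now gives the remaining bounds.
\end{proof}

Taking $N=0$ and replacing $\eta$ by $\eta/3$, we obtain cruder estimates. For every $\eta>0$, a.s.\ for all large $T$ and all $0\leq m\leq n\leq T$,
\begin{gather}
M_m\leq e^{\eta T},\qquad\|L_{m,n}\|\leq e^{\lambda^+(n-m)+\eta T},\label{EqCrude1}\\
\|\pi_m\|+1\leq e^{\eta T},\quad\|L_{m,n}|_{\ker\pi_m}\|\leq e^{\lambda'(n-m)+\eta T},\quad\|(L_{m,n}|_{U_m})^{-1}\|\leq e^{-\lambda(n-m)+\eta T},\label{EqCrude2}
\end{gather}
where \eqref{EqCrude2} requires $\lambda>0$. In that case we also set
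\begin{equation*}
\Gamma_n:=(L_{0,n+1}|_{U_0})^{-1}\pi_{n+1}:H\to U_0.
\end{equation*}
These maps are onto, and $\sum_{n\geq0}\|\Gamma_n\|M_n<\infty$ a.s.

\begin{lemma}[Stability]\label{LemStab}
Let $\gamma>\lambda^+$ and $\eta:=(\gamma-\lambda^+)/5$. Almost surely, the following holds for all large $T$. If $d_0=0$ and $|d_{n+1}-L_nd_n|\leq M_n|d_n|^2+e^{-\gamma T}$ for all $n<T$ with $|d_n|\leq1$, then $|d_T|\leq e^{-\eta T}$.
\end{lemma}
\begin{proof}
We show by induction that $|d_n|\leq2Te^{\lambda^+n+(2\eta-\gamma)T}$, which is at most $e^{-\eta T}$ for large $T$. If this holds for all $m<n$, then $e^{-\lambda^+m}|d_m|^2\leq4T^2e^{-(\gamma+\eta)T}\leq e^{-\gamma T}$. Hence \eqref{EqCrude1} gives
\begin{equation*}
|d_n|\leq\sum_{m<n}e^{\lambda^+(n-m)+2\eta T}\big(|d_m|^2+e^{-\gamma T}\big)\leq2Te^{\lambda^+n+(2\eta-\gamma)T}.\qedhere
\end{equation*}
\end{proof}

Lemma~\ref{LemStab} loses a factor $e^{O(\eta T)}$. For the lower bounds, we have to follow a perturbation until it is of order one, without such a loss. We call a family of vectors $z_0,\dots,z_{T-1}\in H$ and differentiable curves $d_0,\dots,d_T:\R\to H$ \emph{$\eta$-admissible} if $d_0=0$, $|z_n|\leq e^{\eta T}$, and
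\begin{equation}\label{EqAdm}
|d_{n+1}(\theta)-L_nd_n(\theta)-\theta z_n|\leq M_n|d_n(\theta)|^2+e^{\eta T}\theta^2
\end{equation}
whenever $|d_n(\theta)|\leq1$ and $|\theta|\leq e^{-\eta T}$.

\begin{lemma}[Bounded distortion]\label{LemDist}
Let $\lambda>0$ and $\eta:=(\lambda-\lambda')/8$. There is a stationary sequence $(c_T)$ in $(0,1]$ such that a.s.\ the following holds for all large $T$. Let $(z_n,d_n)$ be $\eta$-admissible, and suppose that $u:=\sum_{n<T}\Gamma_nz_n$ satisfies $|u|\geq e^{-\eta T}$. Then $V:=|d_T'(0)|$ satisfies $V\geq e^{\lambda T/2}$ and $\frac12\leq V/|L_{0,T}u|\leq2$, and
\begin{equation}\label{EqDist}
\tfrac14|\theta|V\leq|d_T(\theta)|\leq4|\theta|V\qquad\text{whenever }|\theta|V\leq c_T.
\end{equation}
\end{lemma}
\begin{proof}
Let $b:=\sum_{j\geq0}e^{-\lambda j/4}$ and $c_T:=1/(32bC_T^4)$, with $C_T$ from Lemma~\ref{LemOsel}. Note that $\eta\leq\lambda/32$. Fix $\theta$ with $s:=|\theta||L_{0,T}u|\leq2c_T$, and put $s_n:=se^{-\lambda'(T-n)}$. By \eqref{EqCrude2},
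\begin{equation*}
|L_{0,T}u|\geq e^{(\lambda-2\eta)T},\qquad|\theta|\leq se^{-(\lambda-2\eta)T}\leq e^{-\eta T}.
\end{equation*}
Moreover, Lemma~\ref{LemOsel} with $N=T$ gives $|\theta L_{0,n}u|\leq s\|(L_{n,T}|_{U_n})^{-1}\|\leq C_Ts_n$. We prove by induction on $n\leq T$ that
\begin{equation}\label{EqInd}
|d_n(\theta)-\theta L_{0,n}u|\leq s_n/2.
\end{equation}
Suppose that this holds for all $m<n$. Then $|d_m(\theta)|\leq2C_Ts_m\leq1$ for these $m$. Iterating \eqref{EqAdm}, we bound the left-hand side of \eqref{EqInd} by the sum of three terms.

The first term is $|\theta|$ times the norm of
\begin{equation*}
\sum_{m=1}^nL_{m,n}z_{m-1}-L_{0,n}u=\sum_{m=1}^nL_{m,n}(\id-\pi_m)z_{m-1}-\sum_{m=n+1}^T(L_{n,m}|_{U_n})^{-1}\pi_mz_{m-1}.
\end{equation*}
By \eqref{EqCrude2}, it is at most $|\theta|Te^{\lambda'n+3\eta T}\leq Te^{-3\eta T}s_n\leq s_n/8$ for large $T$. By \eqref{EqCrude1}, the second term is
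\begin{equation*}
\sum_{m<n}\|L_{m+1,n}\|e^{\eta T}\theta^2\leq Te^{\lambda n+2\eta T}s^2e^{-(2\lambda-4\eta)T}\leq Te^{-(\lambda-6\eta)T}s_n\leq s_n/8.
\end{equation*}
For the third term, we use Lemma~\ref{LemOsel} with $N=T$ and substitute $j=n-m$:
\begin{align*}
\sum_{m<n}\|L_{m+1,n}\|M_m|d_m(\theta)|^2&\leq4C_T^4s^2\sum_{m<n}e^{(\lambda+\eta)(n-m)}e^{-(2\lambda'-2\eta)(T-m)}\\
&\leq4C_T^4s\,s_n\sum_{j\geq1}e^{-(2\lambda'-\lambda-3\eta)j}\leq4bC_T^4s\,s_n\leq s_n/4.
\end{align*}
Here we used $2\lambda'-2\eta\geq\lambda'$ and $2\lambda'-\lambda-3\eta\geq\lambda/4$. This proves \eqref{EqInd}.

For $n=T$ we obtain $s/2\leq|d_T(\theta)|\leq2s$. Letting $\theta\to0$ gives the bounds on $V$, and \eqref{EqDist} follows.
\end{proof}

\subsubsection{Coupling with the stationary solution}
\label{SecCoupling}

Given $t\in\N$, we couple $X_t$ and $\bar X_t$ maximally and drive both solutions by the same noise after time $t$. We keep $W'$ independent of $\mathcal G:=\sigma(X_0,W,\bar X,\bar W)$. The event $\Omega_t:=\{X_t=\bar X_t\}$ has probability $1-\|\nu P_t-\mu\|_{TV}$, which tends to one as $t\to\infty$. On $\Omega_t$, we merge the first $t$ steps into a single one by setting
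\begin{equation}\label{EqFamily}
d_n(\theta):=\begin{cases}0,&n<t,\\X^\theta_n-X_n,&n\geq t,\end{cases}\qquad
z_n:=\begin{cases}0,&n<t-1,\\v_t,&n=t-1,\\\zeta_n,&n\geq t.\end{cases}
\end{equation}
For every $\eta>0$, Taylor's theorem and \eqref{EqCrude1} show that, a.s.\ on $\Omega_t$, this family is $\eta$-admissible for all large $T$.

\begin{proposition}\label{PropKey}
Let $\lambda>0$ and $p>0$. There are $t\in\N$ and $c\in(0,1]$ such that, for all large $T$, the following holds with probability at least $1-p$:
\begin{gather}
c\|L_{0,T}\|\leq|v_T|\leq c^{-1}\|L_{0,T}\|,\label{EqKey1}\\
\tfrac14|\theta||v_T|\leq|X^\theta_T-X_T|\leq4|\theta||v_T|\qquad\text{whenever }|\theta||v_T|\leq c.\label{EqKey2}
\end{gather}
Moreover, for every fixed $n$, the sequence $\log\|L_{0,T}\|-\log\|L_{0,T-n}\|$ is bounded in probability.
\end{proposition}
\begin{proof}
Choose $t$ with $\PP[\Omega_t]\geq1-p/2$, and let $u$ be the vector of Lemma~\ref{LemDist} for the family \eqref{EqFamily}. Almost surely, $u$ is bounded in $T$.

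Given $\mathcal G$, the summand $\Gamma_t\zeta_t$ of $u$ is independent of the other summands. By Assumption~\ref{AssSmooth}~(iii), it is a non-degenerate Gaussian vector in $U_0$. Let $\varsigma^2>0$ be the smallest eigenvalue of its covariance. Let $y_T\in U_0$ be a $\mathcal G$-measurable unit vector at which $L_{0,T}|_{U_0}$ attains its norm. Then, on $\Omega_t$,
\begin{equation*}
\PP\big[|\langle u,y_T\rangle|\leq\delta\,\big|\,\mathcal G\big]\leq\delta/\varsigma,\qquad|L_{0,T}u|\geq\|L_{0,T}|_{U_0}\|\,|\langle u,y_T\rangle|.
\end{equation*}
Since $\lambda'<\lambda$, we also have $\|L_{0,T}\|\leq2\|\pi_0\|\|L_{0,T}|_{U_0}\|$ for large $T$. Hence $\log|u|$ and $\log(|L_{0,T}u|/\|L_{0,T}\|)$ are bounded in probability on $\Omega_t$. The law of $c_T$ does not depend on $T$, so \eqref{EqKey1} and \eqref{EqKey2} follow from Lemma~\ref{LemDist}.

The last claim follows from the same comparison of $\|L_{0,T}\|$ with $\|L_{0,T}|_{U_0}\|$, because the maps $L_{T-n,T}|_{U_{T-n}}$ are invertible and stationary in $T$.
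\end{proof}

\subsection{Proof of Theorem~\ref{ThmOrder}}
\label{SecProofOrder}

\begin{proof}
For (i), let $\vartheta:=4e^{-\beta T/2}$ and $\gamma\in(\lambda^+,\beta/2)$. We use the admissibility of \eqref{EqFamily} with some $\eta<\beta/2-\gamma$. It shows that, a.s.\ on $\Omega_t$ and for large $T$, the sequence $(d_n(\theta))_n$ satisfies the hypothesis of Lemma~\ref{LemStab} for all $|\theta|\leq\vartheta$. Since $t$ is arbitrary, $\sup_{|\theta|\leq\vartheta}|X^\theta_T-X_T|\to0$ in probability. Each $X^\theta_T$ has the law of $X_T$, so uniform integrability gives $\cD_T(\vartheta)\to0$. By Lemma~\ref{LemMehler}, $e(T,e^{\beta T})^2\leq2\cD_T(\vartheta)\to0$.

For (ii), take $c$ from Proposition~\ref{PropKey} with $p=1/8$, and put $\delta:=c/192$. These constants do not depend on $\beta$. Let $\gamma\in(\beta/2,\lambda)$ and $\vartheta:=e^{-\gamma T}$. For the curve $(X^\theta_T)_\theta$ and large $T$, the event $G$ of Lemma~\ref{LemCover} has probability at least $3/4$. Therefore
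\begin{equation}\label{EqSep}
\frac1\vartheta\int_0^\vartheta\PP\big[|X^\theta_T-X_T|>\delta\big]d\theta\geq\frac34-\frac{48\delta}c=\frac12,
\end{equation}
and so $\cD_T(\vartheta)\geq\delta^2/4$. Since $e^{\beta T}\vartheta^2\to0$, Lemma~\ref{LemMehler} gives the claim with $\varepsilon_0:=\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmProfile}}
\label{SecProofProfile}

\begin{proof}[Proof of Remark~\ref{RemTwo}]
Start the two-point motion from $\mu\otimes\mu$. Its laws at integer times have marginals $\mu$, so their Ces\`aro averages have a weak limit point. This limit is invariant by the Feller property, and it integrates $\frac12|x-y|^2$ to $\sigma_*^2>0$. Its normalized restriction to $\{x\neq y\}$ is therefore an invariant probability measure $\varrho$. Doob's theorem (see \cite[Section~4.2]{dpz}) gives convergence to $\varrho$ from every starting point with $x\neq y$. The convergence is uniform on compact sets, because the square of a strong Feller kernel is continuous in total variation.
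\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmProfile}]
We first note that $\mu$ has no atoms. Indeed, for $\nu=\mu$ the stationary curve $(X^\theta_1)_\theta$ has a.s.\ non-zero speed at each $\theta$, and a $C^1$ curve passes through a given point with non-zero speed only countably often. Hence Assumption~\ref{AssTwo} and uniform integrability give $\sigma_*^2=\frac12\int|x-y|^2d\varrho$.

\emph{Step 1.} Let $\vartheta=\vartheta_T\to0$, and suppose that $|\log(\vartheta\|L_{0,T}\|)|\to\infty$ in probability. Put $q_T:=\PP[\vartheta\|L_{0,T}\|>1]$. We claim that
\begin{equation}\label{EqClaim}
\cD_T(\vartheta)=\sigma_*^2q_T+o(1).
\end{equation}
Let $\theta$ be uniform on $[0,\vartheta]$ and independent of everything else. For fixed $n\geq0$, let $E_n:=\{\vartheta|v_{T-n}|>1\}$. Since $p$ is arbitrary in Proposition~\ref{PropKey}, we have $\PP[E_n\triangle E_0]\to0$ and $\PP[E_0]-q_T\to0$, and $\vartheta|v_T|\mathbf 1_{E_0^c}\to0$ in probability. By \eqref{EqKey2}, also $|X^\theta_T-X_T|\mathbf 1_{E_0^c}\to0$ in probability.

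Let $f(x,y):=\min(R,\frac12|x-y|^2)$. The event $E_n$ is determined at time $T-n$, so
\begin{equation}\label{EqMarkov}
\E[f(X_T,X^\theta_T)]=\E\big[\mathbf 1_{E_n}f_n(X_{T-n},X^\theta_{T-n},\theta)\big]+o(1).
\end{equation}
Here $f_n(x,y,\theta)$ is the expectation of $f$ after $n$ steps from $(x,y)$ with the noises $W$ and $W^\theta$. This function is bounded by $R$ and continuous.

Fix $p>0$. By Proposition~\ref{PropKey} and Lemma~\ref{LemCover} at time $T-n$, there is $\delta>0$, independent of $n$, such that $\PP[E_n,\,|X^\theta_{T-n}-X_{T-n}|\leq\delta]\leq2p$ for large $T$. Both marginals converge to $\mu$ in total variation. Hence there is a compact set $\mathcal K\subseteq\{x\neq y\}$, independent of $n$, with
\begin{equation*}
\limsup_{T\to\infty}\PP\big[E_n,\ (X_{T-n},X^\theta_{T-n})\notin\mathcal K\big]\leq3p.
\end{equation*}
By Assumption~\ref{AssTwo}, we can choose $n$ such that $|f_n(\cdot,\cdot,0)-\int f\,d\varrho|<p$ on $\mathcal K$. By continuity, the same holds for $f_n(\cdot,\cdot,\theta)$ once $\vartheta$ is small. Since $p$ is arbitrary, \eqref{EqMarkov} gives $\E[f(X_T,X^\theta_T)]=q_T\int f\,d\varrho+o(1)$. Letting $R\to\infty$ and using uniform integrability proves \eqref{EqClaim}.

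\emph{Step 2.} Call a sequence $K_T\to\infty$ \emph{regular} if $|\log(\|L_{0,T}\|^2/K_T)|\to\infty$ in probability. For such a sequence, Step~1 applies to $\vartheta=aK_T^{-1/2}$ for every fixed $a>0$. By Lemma~\ref{LemMehler},
\begin{equation*}
(1-2/a)\,e(T,K_T)^2\leq\sigma_*^2\,\PP[\|L_{0,T}\|^2>K_T]+o(1)\leq e(T,K_T)^2+a^2\|X_T\|_2^2.
\end{equation*}
We take $a$ large in the first inequality and small in the second, and obtain
\begin{equation}\label{EqRegular}
e(T,K_T)^2=\sigma_*^2\,\PP[\|L_{0,T}\|^2>K_T]+o(1).
\end{equation}

\emph{Step 3.} Let $K_T\to\infty$ and $R_T\to\infty$ be arbitrary. Decreasing $R_T$ strengthens the claim, so we may assume $R_T\leq\sqrt{K_T}$. Divide $[\log K_T,\log(R_TK_T)]$ into $n_T:=\lfloor\sqrt{\log R_T}\rfloor$ equal parts. One of them contains $\log\|L_{0,T}\|^2$ with probability at most $1/n_T$. The exponential of its midpoint defines a regular sequence $K_T^+\in[K_T,R_TK_T]$. In the same way we find a regular sequence $K_T^-\in[K_T/R_T,K_T]$. The theorem follows from \eqref{EqRegular} and $e(T,K_T^+)\leq e(T,K_T)\leq e(T,K_T^-)$.
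\end{proof}

\subsection{Proof of Theorem~\ref{ThmTerms}}
\label{SecProofTerms}

Throughout this section we replace $M_n$ by $\max(M_n,\widetilde M_n)$. Lemmas~\ref{LemOsel}--\ref{LemDist} remain valid, since they use only the stationarity and log-integrability of this sequence. We begin by showing that a function with the roughness \eqref{EqRough} is not sparse in any basis chosen in advance.

\begin{lemma}\label{LemSparse}
Fix $i\leq I$ and $s>0$. For every $T$, let $(g_j)$ be a deterministic orthonormal basis of $L^2([0,T];\R^I)$, and let $\psi_T$ be a random element of this space. Let $E$ be an event on which $\psi_T$ is bounded in $L^2$ as $T\to\infty$, and on which its $i$-th component agrees near $s$ with a $C^1$ function $f$, where $f$ and the neighborhood do not depend on $T$. Suppose that, on $E$,
\begin{equation*}
\dot f(s+r)=\dot f(s)+a^\top(W_{s+r}-W_s)+O(r^{3/4}),\qquad r\downarrow0,
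\end{equation*}
for some random $a\neq0$. Then, for all integers $m=m_T\to\infty$,
\begin{equation*}
\PP\Big[E,\ \sum_j\min\big(1,m^{18}\langle\psi_T,g_j\rangle_{L^2}^2\big)\leq\sqrt m\Big]\to0.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\phi$ be a quadratic polynomial that is orthogonal to the affine functions in $L^2([0,1])$. We normalize it so that $\int_0^1\phi(r)\int_0^rW^{(1)}_{r'}dr'dr$ has variance one. With $\delta:=m^{-4}$, define $\cR:L^2([0,T];\R^I)\to\R^m$ by
\begin{equation*}
(\cR g)_k:=\delta^{-3/2}\int_0^1g^{(i)}(s+(k+r)\delta)\,\phi(r)\,dr,\qquad k=0,\dots,m-1,
\end{equation*}
where $g^{(i)}$ is the $i$-th component of $g$. The rows of $\cR$ are orthogonal and have norm $O(m^8)$. Hence $\|\cR\|=O(m^8)$ and $\sum_j|\cR g_j|^2=O(m^{17})$.

Each row annihilates affine functions. By Brownian scaling, the Brownian term of $f$ thus contributes $Ga$ to $\cR\psi_T$, where $G$ is an $m\times I$ matrix of independent standard normal variables. The remainder contributes $O(\delta^{-1/2}(m\delta)^{3/4})=O(m^{-1/4})$ to each coordinate. Therefore, on $E$,
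\begin{equation}\label{EqGa}
|\cR\psi_T-Ga|=o(\sqrt m).
\end{equation}

The set $\mathcal I:=\{j:|\cR g_j|\geq1/m\}$ has $O(m^{19})$ elements. Let $\mathfrak S$ be the family of subspaces of $\R^m$ spanned by at most $\sqrt m$ of the vectors $\cR g_j$ with $j\in\mathcal I$. This family is deterministic and has $\exp(O(\sqrt m\log m))$ members. For each member, the squared Hilbert--Schmidt norm of the projection of $G$ is chi-square distributed with at most $I\sqrt m$ degrees of freedom. It exceeds $m/16$ with probability at most $2^{I\sqrt m/2}e^{-m/64}$. Moreover, $G^\top G/m\to\id$ in probability. By a union bound, with probability tending to one,
\begin{equation}\label{EqFar}
\operatorname{dist}(Ga',\mathcal S)\geq|a'|\sqrt m/4\qquad\text{for all }a'\in\R^I\text{ and all }\mathcal S\in\mathfrak S.
\end{equation}

Now suppose that the sum in the statement is at most $\sqrt m$. Then at most $\sqrt m$ coefficients of $\psi_T$ exceed $m^{-9}$ in absolute value. The others have $\ell^2$ norm at most $m^{-9+1/4}$, so they contribute $o(1)$ to $\cR\psi_T$. The large coefficients with $j\notin\mathcal I$ contribute at most $m^{-3/4}\|\psi_T\|_{L^2}$. Hence, on $E$, the vector $\cR\psi_T$ is at distance $o(1)$ from a member of $\mathfrak S$. For large $T$, this contradicts \eqref{EqGa} and \eqref{EqFar}.
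\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmTerms}]
For (i), let $\beta>2\lambda^+$, and let $J=K$ be a power of two in $[e^{\beta T},2e^{\beta T}]$. The first $J$ Haar coefficients of each component of $W$ determine its piecewise linear interpolation $W^J$ with mesh $T/J$. The process $\widetilde W:=W^J+W'-(W')^J$ is a Brownian motion. For every $\gamma'<\beta/2$, we have $\|\widetilde W-W\|_\infty\leq e^{-\gamma'T}$ on $[0,T]$ with probability tending to one.

Let $\widetilde X$ be the solution driven by $\widetilde W$. We merge the first $t$ steps as in \eqref{EqFamily}, and apply Taylor's theorem and Lemma~\ref{LemStab} with $\lambda^+<\gamma<\gamma'$. This gives $\widetilde X_T-X_T\to0$ in probability, and hence in $L^2$. Thus $\|X_T-\E[X_T|X_0,W^J]\|_2\to0$. By Theorem~\ref{ThmOrder}~(i), the error of the index set $\cJ_{I,J,K}$ therefore tends to zero. This set has at most $2^{IJ+K}$ elements, which proves (i).

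For (ii), we fix an arbitrary basis $(g_j)$ for each $T$. The constants $c$, $\delta$, $R$ and $\rho$ below do not depend on this choice. Let $\eta$ be as in Lemma~\ref{LemDist}, put $m:=\lfloor e^{\eta T/10}\rfloor$, and choose $t$ with $\PP[\Omega_t]\geq7/8$.

\emph{Step 1: A sparse rotation.} Let $S\subseteq\N$ contain each index independently with probability $q:=m^{-1/4}$, independently of everything else. Put $W_S:=\sum_{j\in S}\xi_j\int_0^\cdot g_j$, and define $W'_S$ in the same way from the Wiener integrals $\xi'_j$ of $W'$. For the rest of the proof, $X^\theta$ denotes the solution driven by
\begin{equation*}
W+(\cos\theta-1)W_S+\sin(\theta)W'_S.
\end{equation*}
This rotates the coordinates in $S$ and fixes the others. Hence $(X^\theta_T)_\theta$ is again a stationary $C^2$ curve.

Given $S$, the process $W_S$ is a conditional expectation of $W$, so $\E[\|W_S\|_\infty]=O(\sqrt T)$. Thus $\|W_S\|_\infty$ and $\|W'_S\|_\infty$ are at most $T$ with probability tending to one. For a continuous path $w$, set $z_n[w]:=D_w\Phi(\bar X_n,\bar W_{[n]})w_{[n]}$ for $n\geq t$. Let $z_{t-1}[w]$ be the derivative of $X_t$ in the direction $w$, and let $z_n[w]:=0$ for $n<t-1$. Define $d_n$ as in \eqref{EqFamily}. By Taylor's theorem and \eqref{EqCrude1}, the family $(z_n[W'_S],d_n)$ is $\eta$-admissible on $\Omega_t$, outside an event of probability $o(1)$. Here the polynomial factors in $T$ are absorbed by $e^{\eta T}$.

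\emph{Step 2: The rotation excites the unstable direction.} Let $y\in U_0$ be a $\mathcal G$-measurable unit vector, and let $\psi_T\in L^2([0,T];\R^I)$ represent the functional
\begin{equation*}
g\mapsto\sum_{n<T}\Big\langle y,\Gamma_nz_n\Big[\int_0^\cdot g\Big]\Big\rangle.
\end{equation*}
It is a.s.\ bounded in $T$, because $\sum_n\|\Gamma_n\|M_n<\infty$. On $[t,t+1]$, it is the time shift of the function $\psi^\ell$ in Assumption~\ref{AssAdd}, with $\ell=\Gamma_t^*y\neq0$. Thus, up to a null set, $\Omega_t$ is a countable union of events to which Lemma~\ref{LemSparse} applies. With $\psi_j:=\langle\psi_T,g_j\rangle_{L^2}$, we conclude that $\sum_j\min(1,m^{18}\psi_j^2)>\sqrt m$ on $\Omega_t$, outside an event of probability $o(1)$. In that case, Markov's inequality and $1-e^{-x}\geq\frac12\min(1,x)$ give
\begin{equation*}
\PP\Big[\sum_{j\in S}\psi_j^2\leq m^{-18}\,\Big|\,\mathcal G\Big]\leq e\prod_j\Big(1-q\big(1-e^{-m^{18}\psi_j^2}\big)\Big)\leq e^{1-q\sqrt m/2}\to0.
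\end{equation*}
The vector $u$ of Lemma~\ref{LemDist} satisfies $\langle y,u\rangle=\sum_{j\in S}\psi_j\xi'_j$. Given $\mathcal G$ and $S$, this is Gaussian with variance $\sum_{j\in S}\psi_j^2$. Hence $|u|\geq m^{-10}\geq e^{-\eta T}$ on $\Omega_t$, again outside an event of probability $o(1)$.

Choose $c\in(0,1]$ with $\PP[c_T<c]\leq1/16$, and put $\delta:=c/192$. By Lemma~\ref{LemDist}, the event $G$ of Lemma~\ref{LemCover} with $\vartheta=1$ has probability at least $3/4$ for large $T$. As in \eqref{EqSep}, we find $\theta\in[0,1]$ with $\frac12\|X^\theta_T-X_T\|_2^2\geq\delta^2/4$.

\emph{Step 3: Many variables interact.} Mehler's formula in the coordinates of $S$ gives
\begin{equation*}
\frac12\|X^\theta_T-X_T\|_2^2=\sum_\alpha\E\Big[1-(\cos\theta)^{\sum_{j\in S}\alpha_j}\Big]\|x_\alpha\|_2^2\leq\sum_\alpha\min\big(1,q\,\#\supp\alpha\big)\|x_\alpha\|_2^2.
\end{equation*}
Let $k:=m^{1/8}$ and $\mathcal A:=\{\alpha:\#\supp\alpha>k\}$. Since $qk\to0$, Step~2 yields
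\begin{equation}\label{EqMass}
\sum_{\alpha\in\mathcal A}\|x_\alpha\|_2^2\geq\delta^2/4-o(1).
\end{equation}

\emph{Step 4: Each such term is small.} For $n\geq1$ we have $\E[|h_n(\xi_1)|]<1$, because $|h_n|$ is not constant. The classical bound $|h_n(x)|\leq Cn^{-1/12}e^{x^2/4}$ (see \cite[Section~8.91]{szego}) shows that these expectations tend to zero. Hence $\rho:=\sup_{n\geq1}\E[|h_n(\xi_1)|]<1$, and $\E[|\xi_\alpha|]\leq\rho^k$ for all $\alpha\in\mathcal A$.

Choose $R$ such that $\|X_T\mathbf 1_{\{|X_T|>R\}}\|_2\leq\delta/8$ for all $T$. For $\alpha\in\mathcal A$, the propagator of $X_T\mathbf 1_{\{|X_T|\leq R\}}$ has norm at most $R\rho^k$. By Bessel's inequality, every finite set $\Lambda$ therefore satisfies
\begin{equation*}
\Big(\sum_{\alpha\in\Lambda\cap\mathcal A}\|x_\alpha\|_2^2\Big)^{1/2}\leq\frac\delta8+R\rho^k\sqrt{\#\Lambda}.
\end{equation*}
Together with \eqref{EqMass}, this gives
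\begin{equation*}
\Big\|X_T-\sum_{\alpha\in\Lambda}x_\alpha\xi_\alpha\Big\|_2\geq\frac{3\delta}8-o(1)-R\rho^k\sqrt{\#\Lambda}.
\end{equation*}
If the error is at most $\varepsilon_1:=\delta/4$, then $\#\Lambda\geq(\delta/(16R))^2\rho^{-2k}$ for large $T$. We apply this to bases and index sets that attain $N_{\varepsilon_1}(T)$. This proves (ii) for every $\kappa<\eta/80$.
\end{proof}

\subsection{Proof of results in Section~\ref{SecEx}}
\label{SecProofEx}

\begin{proof}[Proof of Corollary~\ref{CorOU}]
Since $B(x)B(x)^*=\id$, Assumption~\ref{AssErg} holds with $\mu=\mathcal N(0,\id/(2a))$. The field $B(x)W^\theta$ has the local covariance $\cos(\theta-\theta')e^{-|x-y|^2/2}\id$, which is smooth with bounded derivatives. Regarding $\theta$ as a state variable, we obtain from \cite[Section~4.6]{kunita} a smooth flow whose derivatives have locally uniform moments. By translation invariance of the field, the law of $M_0$ does not depend on $\bar X_0$. Moreover, $\zeta_0$ is conditionally Gaussian with the positive definite covariance $\int_0^1L_{s,1}L_{s,1}^*ds$, where $L_{s,t}$ is the linearized flow. Hence Assumption~\ref{AssSmooth} holds.

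For a unit vector $v$, the process $w_t:=L_{0,t}v$ solves $dw_t=-aw_t\,dt+|w_t|\,d\widetilde W_t$, with a Brownian motion $\widetilde W$ in $\R^d$. By It\^o's formula, $\log|w_t|$ is a standard Brownian motion with drift $d/2-1-a$. If $v$ is independent and uniform on the sphere, then $\log(|L_{0,T}v|/\|L_{0,T}\|)$ is bounded in probability. Thus $\lambda=d/2-1-a$, and $(\log\|L_{0,T}\|-\lambda T)/\sqrt T$ is asymptotically standard normal.

If $\lambda>0$, then $d\geq3$, and the two-point motion is elliptic on the connected invariant set $\{x\neq y\}$. By Remark~\ref{RemTwo}, Theorem~\ref{ThmProfile} applies, and $R_T=T$ gives the stated limit. Finally, the difference $D$ of two solutions has the generator $(1-e^{-|D|^2/2})\Delta-aD^\top\nabla$. Its invariant density is proportional to $e^y(e^y-1)^{-1-a}$ with $y=|D|^2/2$, and $\sigma_*^2$ is the mean of $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemQuad}]
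For a continuous driving path $w$, put $Y:=X-\sum_ib_iw_i$. The identity $\langle\cB(Y,Y),Y\rangle=0$ and Gr\"onwall's inequality give
\begin{equation*}
\sup_{s\leq1}|Y_s|^2+\int_0^1|\langle AY_s,Y_s\rangle|\,ds\leq(1+|x|^2)e^{C(1+\|w\|_\infty)}=:\mathcal E.
\end{equation*}
In finite dimensions, it follows that $\Phi$ is smooth and that its first two derivatives are at most $e^{C\mathcal E}$.

For the Navier--Stokes equations, let $\mathcal X:=C([0,1];H)\cap L^2([0,1];H^1)$. By Ladyzhenskaya's inequality, $\cB:\mathcal X\times\mathcal X\to L^2([0,1];H^{-1})$ is bounded, and the solution operator of the linearized equation maps $H\times L^2([0,1];H^{-1})$ to $\mathcal X$ with norm at most $e^{C\mathcal E}$ (see \cite[Chapter~2]{ks}). The implicit function theorem gives the same conclusion as before, and $L_0$ is compact by parabolic smoothing. In both cases, $\log M_0$ and $\log\widetilde M_0$ are integrable, because $\mu$ has a second moment and Brownian suprema have Gaussian tails.

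For the remaining conditions, we follow the argument of \cite{mp}. Let $(\ell_s)_{s\in(0,1]}$ be the adjoint linearized flow with $\ell_1=\ell$, so that $\psi^\ell_i(s)=\langle\ell_s,b_i\rangle$. For $v\in\bigcup_n\cV_n$, the function $f_v(s):=\langle\ell_s,v\rangle$ satisfies $\dot f_v(s)=-\langle\ell_s,Av+2\cB(\bar X_s,v)\rangle$. The functions $s\mapsto\ell_s$ and $s\mapsto Y_s$ are locally Lipschitz on $(0,1)$. For the Navier--Stokes equations this holds in $H^1$, by parabolic regularity. Hence
\begin{equation*}
\dot f_v(s+r)=\dot f_v(s)-2\sum_j\langle\ell_s,\cB(b_j,v)\rangle\big(\bar W^{(j)}_{s+r}-\bar W^{(j)}_s\big)+O(r).
\end{equation*}
By Brownian scaling, a.s.\ no non-trivial linear combination of these increments is $O(r)$ at a rational $s$. By continuity, if $\ell_s\perp\cV_n$ for all $s$, then also $\ell_s\perp\cV_{n+1}$ for all $s$.

If \eqref{EqRough} fails for all $i$, $s$ and $a\neq0$, then $\ell_s\perp\cV_1$ for all $s$. Thus $\ell_s$ is orthogonal to a dense subspace, and $\ell=0$. This proves Assumption~\ref{AssAdd}~(ii). In the same way, $\psi^\ell=0$ implies $\ell=0$. Since $\langle\ell,\zeta_0\rangle$ is the Wiener integral of $\psi^\ell$ against $W'$, this gives Assumption~\ref{AssSmooth}~(iii).
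\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorGalerkin}]
The equation is elliptic and $|x|^4$ is a Lyapunov function, so Assumption~\ref{AssErg} holds for every deterministic initial value. If $\ell\perp\cV_1$, then $\ell^\top$ annihilates all matrices $\cB(b_i,\cdot)$, hence all of $\mathfrak{sl}_d(\R)$, and so $\ell=0$. Thus Lemma~\ref{LemQuad} applies.

For two solutions, let $Y$ be their midpoint and $D$ their difference. The noise acts on all coordinates of $Y$, while $\dot D=AD+2\cB(Y,D)$. In particular, $\{D\neq0\}$ is invariant. Modulo the directions of $Y$, the brackets of the noise with the drift are the linear vector fields $D\mapsto2\cB(b_i,D)$. They generate $\mathfrak{sl}_d(\R)$. Hence H\"ormander's condition holds on $\{D\neq0\}$, and the two-point motion is strong Feller there.

Holding $Y$ at $\pm Rb_i$ for a time $s/R$ and letting $R\to\infty$ multiplies $D$ by $\exp(\pm2s\cB(b_i,\cdot))$. These matrices generate $SL_d(\R)$, which acts transitively on $\R^d\setminus\{0\}$. The support theorem therefore gives irreducibility. By Remark~\ref{RemTwo}, Theorems~\ref{ThmOrder}, \ref{ThmProfile} and~\ref{ThmTerms} all apply.
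\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorNS}]
Suppose that $\cV_n$ contains the modes with wave vector $k$. Then $\cV_{n+1}$ contains those with wave vectors $k\pm j$, for every forced wave vector $j$ that is not parallel to $k$ and has a different length. Starting from $(1,0)$ and $(1,1)$, this rule produces every non-zero wave vector (see \cite{mp,hm06}). The forced vectors themselves reappear in $\cV_2$, since $(2,1)$ appears in $\cV_1$. Thus Lemma~\ref{LemQuad} applies, and the claim follows from Theorems~\ref{ThmOrder} and~\ref{ThmTerms}.
\end{proof}

\end{document}
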